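# Nearly optimal block decoding of bounded-width tree codes on finite-dimensional quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codes with cycle-free factor graphs can be decoded optimally and efficiently on classical channels, and belief propagation with quantum messages does the same for linear codes on the pure state channel. For general channels the best block decoder is the solution of an exponentially large semidefinite program. Here we construct circuits which approach its performance, for every classical or quantum code described by a tree with bounded state spaces and every memoryless channel of bounded dimension. For any fixed $\varepsilon>0$, the block error is at most $1+\varepsilon$ times the optimum, plus $\delta$, and the number of gates is polynomial in the code length and $1/\delta$. We also show that binary linear codes of this kind, with equiprobable codewords, can be decoded on the pure state channel to within $\delta$ of the optimum in nearly linear size and polylogarithmic depth.

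## 1. Introduction

Inference on a tree is one of the basic tractable problems of classical statistics. When the factor graph of a code has no cycles, belief propagation finds the most likely value of each bit and the Viterbi algorithm finds the most likely codeword, whatever the memoryless channel [1]. If the channel output is quantum, the decoder must instead carry out a collective measurement, and much less is known.

Renes [2] introduced belief propagation with quantum messages (BPQM), which performs the optimal measurement for each bit of a binary linear tree code on the pure state channel. He asked about mixed outputs, about a quantum Viterbi algorithm, and about reducing the quadratic complexity. Rengaswamy et al. [3] found BPQM to be block optimal in an example. Piveteau and Renes [4] proved this for all tree codes and repaired an exponential cost in the original circuits. They later treated $[n,k]$ codes with $S$ trellis states, using $O(nkS^4)$ operations on real-valued registers [5]. Extensions to abelian groups [6] and to entanglement generation [7] still rely on pure outputs or heralded mixtures of them. The mixed-state variant of [8] is not optimal in general, and the optimal decoder for concatenated quantum codes in [9] concerns Pauli noise.

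Block optimality for general channels does not follow from good binary tests: even classically, the best guesses for the bits need not form the best guess for the word. The optimum is given by a semidefinite program [10,11] with no closed form. The pretty good measurement and the Petz map come within a factor of two of the optimal error [12]. For quadratic weighting [13], this was recently improved to $5/4$ at leading order in the error [14]. The general algorithm for the Petz map [15], however, depends on inverse eigenvalues, which are typically exponential in the code length. The iterations of [16,17] converge to the optimum, with an asymptotic rate for each fixed problem [18], but they act on exponentially large matrices.

In this paper we construct, for a tree code with $n$ nodes whose state spaces and local dimensions are at most $D$, a decoder with block error at most
$$(1+\varepsilon)\,e_{\rm opt}+\delta\qquad\text{using}\qquad n^{O(\log D)}\,2^{O(\varepsilon^{-3/2})}\,\delta^{-O(1/\varepsilon)}\ \text{ gates}.$$
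Here $e_{\rm opt}$ is the least error of any decoder. No purity, symmetry or linearity is needed, and the message may be quantum. To our knowledge these are the first polynomial-size decoders to come arbitrarily close to the optimal block error on general channels, even for convolutional codes.

The degree of the polynomial is large. In the original setting of [2] we do much better: a single pass of nearly linear size is, up to $\delta$, both bitwise and block optimal.

The next section formulates the decoding problem. Section 3 constructs the general decoder, and Section 4 treats the pure state and amplitude damping channels. We close with some open questions.

## 2. Block decoding on factor graphs

Consider $n\ge2$ sites. Site $i$ has an output $B_i$, a part $R_i$ of the message or its reference, and an environment $E_i$. Each is a register of qubits, possibly empty, and we put $A_i=R_iE_i$. A pure state $\psi$ on $BA$ is a *tree state of width $D\ge2$* if

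- $\dim B_i\le D$ and $\dim A_i\le D$ for all $i$, and
- the sites are the vertices of a tree of maximum degree three, and $\psi$ has Schmidt rank at most $D$ across every edge.

A decoder is a channel from $B$ to a copy $\hat R$ of $R$. In the *classical task* it succeeds if $R$ and $\hat R$ agree when measured in the computational basis. In the *quantum task* it succeeds if they pass the projection onto the maximally entangled state. Its error is one minus its success probability.

For instance, a classical code with prior $P$, sent through channels with purified outputs $|\phi_{i,x}\rangle$, gives
$$|\psi\rangle=\sum_x\sqrt{P(x)}\,|x\rangle_R\otimes\bigotimes_i|\phi_{i,x_i}\rangle_{B_iE_i}.$$
If $P$ factorizes on a tree then so does $\sqrt P$, and the Schmidt rank across an edge is at most the alphabet size on that edge. Equality and parity nodes of high degree can be split into nodes of degree three. Variables which are not to be decoded, such as trellis states, are moved from $R$ to $E$.

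Both tasks have the same matrix form. Represent $\psi$ by the operator $K:A\to B$ with $K|a\rangle=\langle a|_A|\psi\rangle$. For $X:RE\to RE'$, let $\mathbb E(X)$ be the average of $gXg^\dagger$ over Pauli operators $g$ on $R$. We use the diagonal Pauli operators in the classical task and all of them in the quantum task. Thus $\mathbb E$ either dephases or depolarizes $R$, and a decoder with Stinespring isometry $W:B\to RE'$ succeeds with probability
$$p(W,K)=\|\mathbb E(WK)\|_2^2. \tag{1}$$

The map $\mathbb E$ is the orthogonal projection onto the *invariant* operators, those which commute with every $g$. It contracts the operator and trace norms, invariant factors can be taken outside it, and $\mathbb E(X)^\dagger\mathbb E(X)\le\mathbb E(X^\dagger X)$.

For any $K$, normalized or not, let $p_{\rm opt}(K)$ be the maximum of (1) over all $E'$ and all contractions $W$, and put
$$e_{\rm opt}(K)=\|K\|_2^2-p_{\rm opt}(K).$$
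Allowing contractions changes nothing, since they can be completed to isometries by enlarging $E'$. The value $p_{\rm opt}$ is unchanged by isometries on $B$, and $\sqrt{p(W,K)}$ is 1-Lipschitz in $K$ for the Hilbert–Schmidt norm $\|\cdot\|_2$.

We balance the tree in the standard way. Starting with all the sites, divide each connected *cluster* $v$ into two children $v',v''$ by cutting an edge. If at most three edges leave the cluster, cut so that neither part contains more than $5/6$ of its sites. If four edges leave it, cut so that two lie on each side. Both cuts exist because the degree is at most three. This gives a hierarchy of depth $O(\log n)$, ending in single sites, with at most four edges leaving any cluster.

Let $\Pi_v$ project onto the support of the marginal of $\psi$ on cluster $v$. Then
$$\operatorname{rank}\Pi_v\le r:=D^4,\qquad \Pi_v\le\Pi_{v'}\otimes\Pi_{v''},\qquad\Pi_{\rm root}=|\psi\rangle\langle\psi|. \tag{2}$$
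In particular these projectors commute. Once the supports for $v'$ and $v''$ have been compressed into $O(\log D)$ qubits, one unitary on those qubits compresses the support for $v$. Hence $n\operatorname{poly}(D)$ gates suffice to prepare $\psi$ or to apply the reflection $X_v=2\Pi_v-1$. These small unitaries are the only data about the code and channel that our decoder uses.

Throughout, gates act on one or two qubits, and constants in $O(\cdot)$ and $\operatorname{poly}(\cdot)$ are absolute. A circuit implements $U$ *to error $\xi$* if it maps $x\otimes|0\rangle$ to within $\xi$ of $Ux\otimes|0\rangle$ for every unit vector $x$.

## 3. Block decoding of general quantum outputs

**Theorem 1.** *Let $\psi$ be a tree state of width $D$ on $n\geq 2$ sites, and let $0<\varepsilon,\delta\le1/4$. For either task there is a decoder with error at most $(1+\varepsilon)e_{\rm opt}+\delta$ and*
$$n^{O(\log D)}\,2^{O(\varepsilon^{-3/2})}\,\delta^{-O(1/\varepsilon)}$$
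*gates.*

We first find an operator which dominates the channel output and whose eigenvalues can be measured on a logarithmic scale. A coarse measurement of this kind increases the optimal error only by a factor close to one. After it, the problem is well scaled, and a fixed number of steps of an optimization algorithm can be carried out coherently.

### 3.1 A dominating operator

Give the receiver two registers $A',A''$ of the same size as $A$, and let the $\Pi_v$ act on $BA'$. Put $|\Gamma_i\rangle=\sum_a|a\rangle|a\rangle$ on $A_i'A_i''$. Let $|\Phi_i\rangle$ be its normalization and $|\Phi\rangle=\bigotimes_i|\Phi_i\rangle$. Define the isometry $J$ by $J|a\rangle=|\psi\rangle_{BA'}|a\rangle_{A''}$.

**Lemma 1.** *There are positive definite operators $F_i$ on $B_iA_i'A_i''$ and numbers $\beta_v>0$ such that the recursion*
$$F_v=(F_{v'}\otimes F_{v''})\,e^{\beta_vX_v} \tag{3}$$
*gives at the root an operator $F$ with*
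$$\|F\|_2^2\le1+O(\delta),\qquad \big\|FJ-K\otimes|\Phi\rangle\big\|_2\le\delta .$$
*Here $\beta_v=O(\log(D/\delta))$ at the root, $\beta_v=O(\log D)$ elsewhere, and $\sum_i\|\log F_i\|\le\operatorname{poly}(n,\log(D/\delta))$.*

*Proof.* We use a recursive mixture, in the manner of context-tree weighting [19]. Set $\Omega_i=1$ on $B_iA'_i$ and
$$\Omega_v=(\Omega_{v'}\otimes\Omega_{v''})\big(\Pi_v+\eta_v(1-\Pi_v)\big).$$
By (2),
$$\Omega_v^2=(1-\eta_v^2)\Pi_v+\eta_v^2\,\Omega_{v'}^2\otimes\Omega_{v''}^2 .$$
Below the root take $\eta_v^2=1/(4r)$, so that $\operatorname{Tr}\Omega_v^2\le2r$ by induction. At the root take $\eta_v^2=\delta/(4r^2)$. The resulting $\Omega$ satisfies $\Omega\psi=\psi$ and $\operatorname{Tr}\Omega^2\le1+\delta$.

Let $F_i=|\Phi_i\rangle\langle\Gamma_i|+\zeta$ and $F=(\bigotimes_iF_i)\Omega$. For $\zeta=0$ we have $FJ=K\otimes|\Phi\rangle$ and $\|F\|_2^2=\operatorname{Tr}\Omega^2$. Taking $\zeta=\delta D^{-Cn}$ for a large constant $C$ makes each $F_i$ positive definite and changes $F$ by at most $\delta$ in $\|\cdot\|_2$.

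Finally, $\Pi_v+\eta_v(1-\Pi_v)=e^{-\beta_v}e^{\beta_vX_v}$ with $\beta_v=\frac12\log(1/\eta_v)$. Absorb the scalars $e^{-\beta_v}$ into $F_1$. ∎

### 3.2 Nested small rotations

We need the polar decomposition of $F$. The hierarchy has logarithmic depth, so each level may multiply the cost only by a constant, regardless of the precision. The next lemma makes this possible. It is an instance of the transducer method of Belovs, Jeffery and Yolcu [20], and charging a small rotation as a fraction of a call goes back to [21].

A *program* is a list of unitaries on a fixed system, called lines. Each line has one of the following forms, with the indicated weight $\omega$:

- a given unitary, with weight $1$;
- the inverse of an earlier line, with the same weight;
- a product $U_2U_1$ of earlier lines, with weight $1+\omega(U_1)+\omega(U_2)$;
- a rotation $e^{i\theta Y}$, where $|\theta|\le1$ and $Y$ is an earlier line with $Y^2=1$, with weight $1+|\theta|\,\omega(Y)$.

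**Lemma 2.** *A line of weight $\omega$ in a program of $N$ lines can be implemented to error $\xi$ with $\operatorname{poly}(N,\omega,1/\xi)$ gates and controlled calls to the given unitaries and their inverses.*

*Proof.* Eliminate inverses by adding the reversed version of every line. Unfold the desired line into a tree of depth $O(N)$. Introduce a register with two basis states, or modes, for each node of this tree: its entrance and its exit. Define a unitary $S$ on this register and the system by the following rules.

- At a given unitary, move from the entrance to the exit and apply the unitary.
- At a product, move from its entrance to that of the first factor, from the exit of the first factor to the entrance of the second, and from the exit of the second to its own exit.
- At a rotation, let $x$ and $y$ be the components at its entrance and at its child's exit. Send $\rho x+u\rho'y$ to its exit and $\rho'x-u\rho y$ to its child's entrance. Here $u=\pm i$ has the sign of $\theta$, and $\rho,\rho'\ge0$ satisfy $\rho^2+\rho'^2=1$ and $\sin|\theta|=\rho'^2/(1+\rho^2)$.
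- Move from the exit of the root to its entrance.

Every mode is a source in exactly one rule and a target in exactly one, so $S$ is unitary. Modes have addresses of $O(N)$ bits, from which the applicable rule and its inverse are computable in polynomial time. Thus $S$ costs $\operatorname{poly}(N)$ gates and calls.

We claim that for every node, with unitary $U$ and weight $\omega$, and every $x$, there is a vector $z$ on the modes of its strict descendants with
$$S(|{\rm in}\rangle x+z)=|{\rm out}\rangle Ux+z,\qquad\|z\|^2\le2(\omega-1)\|x\|^2 .$$
For a given unitary take $z=0$. For a product, place each factor's input and output on its two modes and add the vectors supplied by induction. For a rotation do the same, giving the child the input $x'=\rho'(1+u\rho Y)^{-1}x$. This input satisfies $x'=\rho'x-u\rho Yx'$ and $\|x'\|^2=\sin|\theta|\,\|x\|^2$. The output is $(\rho+uY)(1+u\rho Y)^{-1}x=e^{i\theta Y}x$, which proves the claim.

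At the root, add $|{\rm out}\rangle Ux$ to $z$. For unit $x$ this gives
$$S(|{\rm in}\rangle x+z)=|{\rm in}\rangle Ux+z,\qquad \|z\|^2\le2\omega .$$
Now spread the input uniformly over $M$ additional modes, on which $S$ acts trivially. For each of them in turn, exchange it with the root entrance, apply $S$, and exchange again. If the vector $z/\sqrt M$ were also present, this would apply $U$ exactly and leave that vector unchanged. Its absence causes an error of at most $2\sqrt{2\omega/M}$. Take $M=O(\omega/\xi^2)$ and undo the spreading. ∎

### 3.3 Polar decomposition

**Lemma 3.** *Let $F$ be given by (3), and write $F=Ve^H$ with $V$ unitary and $H$ Hermitian. Let $L\ge n+\sum_i\|\log F_i\|+\sum_v\beta_v$ be an integer, and let $b$ bound the sum of the $\beta_v$ on every path from the root to a leaf. Then $V$ and $e^{iH/L}$ can be implemented to error $\xi$ with $\operatorname{poly}(L,e^b,1/\xi)$ gates and controlled calls to the $X_v$ and $F_i^{it}$.*

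*Proof.* As in Hastings' method [22], we turn on each factor continuously and express the derivatives as time integrals. At a cluster $v$, put $X=X_v$ and write
$$(F_{v'}\otimes F_{v''})e^{\tau X}=V(\tau)e^{H(\tau)},\qquad 0\le\tau\le\beta_v .$$
Then $\|H\|\le L$. Let $U_t=e^{itH}$ and $X(s)=U_sXU_{-s}$. At $\tau=0$, the unitaries $V$ and $U_t$ are tensor products of those of the children. At a leaf they are $1$ and $F_i^{it}$.

*Differential equations.* The $\tau$-derivative of $e^{2H}$ is $Xe^{2H}+e^{2H}X$. Work in an eigenbasis of $H$, with eigenvalues $h_a$, and put $x=h_a-h_{a'}$. The divided-difference formula gives
$$\Big(\frac{d}{d\tau}f(H)\Big)_{aa'}=\big(f(h_a)-f(h_{a'})\big)\coth (x)\;X_{aa'},$$
understood as a limit at $x=0$. Applying this to $f=\exp$ in the identity $\frac d{d\tau}(Ve^H)=Ve^HX$ yields $(V^\dagger\dot V)_{aa'}=\tanh(x/2)X_{aa'}$. With $\nu(s)=1/(e^{\pi s}-1)$, we have the standard integrals
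$$\coth x=\frac1x+2\int_0^\infty\nu(s)\sin (sx)\,ds,\qquad\tanh\frac x2=2\int_0^\infty\frac{\sin (sx)}{\sinh\pi s}\,ds .$$
Therefore
$$\dot U_t=i\int_0^tX(s)\,ds\;U_t-i\int_0^\infty\nu(s)\,[U_t,X(s)-X(-s)]\,ds,$$
$$\dot V=-iV\int_0^\infty\frac{X(s)-X(-s)}{\sinh\pi s}\,ds .$$

*Discretizing time.* Let $1/\mu$ be a large multiple of $L$ and $\ell=\lceil\log(1/\mu)\rceil$. Assume $\mu L^2\ell^2\le1$. From now on $s$ and $t$ are nonzero multiples of $\mu$, and $0<t\le\ell$.

Replacing the integrals by Riemann sums costs $O(\mu L^2\ell)$. Indeed, $\|X'(s)\|\le 2L$, while $(X(s)-X(-s))/s$ has norm $O(L)$ and derivative $O(L^2)$. The integrands thus have total variation $O(L^2\ell)$.

In the terms with $s>t$, substitute $U_tX(s)=X(s+t)U_t$ and $X(-s)U_t=U_tX(-s-t)$. Collecting terms gives
$$\dot U_t=i\mu\sum_s\Big(\big(q_t(s)+\mathbf 1_{0<s\le t}\big)X(s)U_t+q_t(s)\,U_tX(-s)\Big)+O(\mu L^2\ell), \tag{4}$$
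$$\dot V=-i\mu V\sum_s\frac{X(s)}{\sinh\pi s}+O(\mu L^2\ell), \tag{5}$$
where
$$q_t(s)=\begin{cases}0&s<-t,\\-\nu(-s)&-t\le s<0,\\ \nu(s)&0<s\le2t,\\ \nu(s)-\nu(s-t)&s>2t.\end{cases}$$
Since $|q_t(s)|\le\nu(|s|/2)$, we may restrict both sums to $|s|\le\ell$ at a cost of $O(\mu)$. In each equation the absolute values of the coefficients sum to $O(\ell)$.

The cancellation in the last case of $q_t$ gives a better weighted estimate. Put $c(s)=\sqrt{|s|}\,e^{|s|}$. Then, uniformly in $\mu$,
$$\mu\sum_s\big(|q_t(s)|+\mathbf 1_{0<s\le t}\big)c(s)=O(c(t)),\qquad\mu\sum_s\frac{c(s)}{|\sinh\pi s|}=O(1). \tag{6}$$
To see this, use $\nu(s)=O(e^{-3s}/s)$ and $|\nu'(s)|=O(e^{-3s}/s^2)$. The values $q_t(s)$ with $|s|\le2t$ contribute $O(\mu\sum_{0<s\le2t}s^{-1/2})=O(\sqrt t)$. For $s>2t$ we have $|q_t(s)|=O(te^{-3s/2}/s^2)$, which contributes $O(t\mu\sum_{s>2t}s^{-3/2})=O(\sqrt t)$. The indicator contributes $O(c(t))$ by a geometric sum. In the second sum the summand is $O(e^{-2|s|}|s|^{-1/2})$.

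*The program.* Divide $[0,\beta_v]$ into $\lceil\beta_v/\mu\rceil$ steps of equal length $\theta\le\mu$. In each step update an approximation $\hat U_t$ by
$$\hat U_t\ \longleftarrow\ \prod_se^{i\theta\mu(q_t(s)+\mathbf 1_{0<s\le t})\hat X(s)}\;\hat U_t\;\prod_se^{i\theta\mu q_t(s)\hat X(-s)},$$
and update $\hat V$ likewise using (5). Here $\hat X(s)=\hat U_sX\hat U_s^\dagger$ is formed from the previous step, with $\hat U_{-s}=\hat U_s^\dagger$. Each $\hat X(s)$ is exactly a reflection. Doing this at every cluster therefore defines a program in the sense of Lemma 2, with $O(L\ell^2/\mu^3)$ lines.

The exact unitaries obey the same update up to $O(\theta\mu L^2\ell^2)$. This bound includes the remainders in (4) and (5), an error $O(\theta^2\ell^2)$ from expanding the products, and an error $O(\theta^2\ell^2)$ from freezing the right-hand sides during the step. For the last of these, note that the unitaries move at speed $O(\ell)$ and the sums are $O(\ell)$-Lipschitz in them.

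Let $\bar d$ be the largest of $\|\hat V-V\|$ and the ratios $\|\hat U_t-U_t\|/c(t)$. Let $\bar\omega$ be the largest of $\omega(\hat V)$ and the ratios $\omega(\hat U_t)/c(t)$. A factor $e^{i\alpha\hat X(s)}$ has error at most $2|\alpha|c(s)\bar d$ and weight at most $2|\alpha|c(s)\bar\omega+O(1)$. By (6) and $c(t)\ge\sqrt\mu$, one step gives
$$\bar d_{\rm new}\le(1+C\theta)\bar d+O(\theta\sqrt\mu\,L^2\ell^2),\qquad\bar\omega_{\rm new}\le(1+C\theta)\bar\omega+O(\ell\mu^{-3/2})$$
for an absolute constant $C$.

When two children are joined, their values of $\bar d$ add, and so do their values of $\bar\omega$, up to an extra $\mu^{-1/2}$. Leaves have $\bar d=0$ and $\bar\omega\le\mu^{-1/2}$. Every contribution is amplified by at most $e^{Cb}$ on its way to the root. There are $O(L/\mu)$ steps, of total length at most $L$, so at the root
$$\bar d=O(e^{Cb}\sqrt\mu\,L^3\ell^2),\qquad\bar\omega=O(e^{Cb}L\ell\mu^{-5/2}).$$
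Choose $1/\mu=\operatorname{poly}(L,e^b,1/\xi)$ and apply Lemma 2 to $\hat V$ and $\hat U_{1/L}$. ∎

### 3.4 Measuring the scale

By Lemma 1, appending $\Phi$ and applying $V^\dagger$ brings the problem to within $\delta$ of $K'=e^HJ$. We next measure $H$ coarsely. Fix an integer $k\geq 1$, put $w=2\sqrt k$, and for $j\in\mathbb Z$ define
$$\varphi_j(h)=\cos\frac{\pi(h-jw)}{2w}\quad\text{for }|h-jw|\le w,$$
with $\varphi_j=0$ elsewhere. Since $\sum_j\varphi_j^2=1$, the $\varphi_j(H)$ are the Kraus operators of a measurement. Outcome $j$ leaves the problem $K_j=\varphi_j(H)K'$.

The following estimate is in the spirit of the IMS localization formula. As $\operatorname{Tr}e^{2H}\le1+O(\delta)$, it shows that the damage is proportional to the optimal error, up to $O(\delta)$.

**Lemma 4.** $\displaystyle\sum_jp_{\rm opt}(K_j)\ge p_{\rm opt}(K')-\frac1k\big(\operatorname{Tr}e^{2H}-p_{\rm opt}(K')\big).$

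*Proof.* Let $W$ be optimal for $K'$, and use it for every outcome. Define the contractions $\Lambda^g=W^\dagger gW$ and $\Xi^g=JgJ^\dagger$. For real $\varphi$, expanding (1) in the eigenbasis of $H$ gives
$$p(W,\varphi(H)K')=\operatorname{avg}_g\sum_{a,b}\varphi(h_a)\varphi(h_b)\,e^{h_a+h_b}\,\Lambda^g_{ab}\overline{\Xi^g_{ab}} . \tag{7}$$
The unit vector $(\varphi_j(h))_j$ moves at speed $\pi/(2w)$, so
$$0\le1-\sum_j\varphi_j(h_a)\varphi_j(h_b)\le\frac{(h_a-h_b)^2}{2k}\le\frac{(e^{h_a}-e^{h_b})^2}{2k\,e^{h_a+h_b}} .$$
The loss in success probability is therefore at most
$$\frac1{2k}\operatorname{avg}_g\sum_{a,b}\big(e^{2h_a}+e^{2h_b}-2e^{h_a+h_b}\big)\frac{|\Lambda^g_{ab}|^2+|\Xi^g_{ab}|^2}2 .$$
Rows and columns of a contraction have norm at most one, so the first two terms contribute at most $2\operatorname{Tr}e^{2H}$ to the average. By (7) with $\varphi=1$, the third contributes at most $-2p_{\rm opt}(K')$. ∎

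### 3.5 Approaching the optimum

For each outcome we use an iteration of quantum Blahut–Arimoto type [23], with the usual relative-entropy potential. Its variable is the final state of the environment, as in the duality of [11] and the multiplicative weights method of [24]. Its first iterate is a regularized form of the quadratic decoder [13]. What we need is a rate relative to the optimal error, with no dependence on the dimension of $A$.

**Lemma 5.** *Let $G$ be a contraction with domain $A$ and rank at most $N$, and let $0<\gamma\le1/16$. Starting from $\sigma_0=\mathbb E(G^\dagger G)$, define*
$$Y_i=\big(G(\sigma_i+\gamma)G^\dagger+\gamma\big)^{1/2},\qquad T_i=\mathbb E(G^\dagger Y_i^{-1}G),$$
$$\sigma_{i+1}=\exp\big(\log(\sigma_i+\gamma)+\log(T_i+\gamma)\big)-\gamma^2,\qquad W_i=(\sigma_i+\gamma)^{1/2}G^\dagger Y_i^{-1}.$$
*Then $0\le\sigma_i\le2$, each $W_i$ is a contraction, and*
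$$\frac1k\sum_{i=0}^{k-1}p(W_i,G)\ge p_{\rm opt}(G)-\frac{e_{\rm opt}(G)}k-5\sqrt\gamma\,N .$$

*Proof.* We have $W_i^\dagger W_i=1-\gamma Y_i^{-2}\le1$. Restricting the output space to the range of $G$ changes none of $\sigma_i$, $T_i$ or $W_iG$, so assume that its dimension is at most $N$.

All $\sigma_i$ and $T_i$ are invariant. The exponent defining $\sigma_{i+1}$ is at least $2\log\gamma$, so $\sigma_{i+1}\ge0$. Suppose $\sigma_i\le2$, and put $M=G(\sigma_i+\gamma)^{1/2}$. Then
$$(\sigma_i+\gamma)^{1/2}T_i(\sigma_i+\gamma)^{1/2}=\mathbb E\big(M^\dagger(MM^\dagger+\gamma)^{-1/2}M\big)\le\|M\|\le\sqrt{2+\gamma}.$$
Since $\sqrt{2+\gamma}+\gamma(2+\gamma)\le2$, it follows that $T_i+\gamma\le2(\sigma_i+\gamma)^{-1}$. Operator monotonicity of the logarithm gives $\sigma_{i+1}\le2$.

Write $a_i=\operatorname{Tr}\sigma_iT_i$. From $Y_i=Y_i^{-1}Y_i^2$ and $\operatorname{Tr}T_i\le\operatorname{Tr}Y_i^{-1}\le N/\sqrt\gamma$ we obtain
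$$a_i\le\operatorname{Tr}Y_i\le a_i+2\sqrt\gamma N. \tag{8}$$
The Golden–Thompson inequality gives $\operatorname{Tr}\sigma_{i+1}\le a_i+\gamma\operatorname{Tr}\sigma_i+\sqrt\gamma N$, because the term $\gamma^2\dim A$ cancels. Since $\operatorname{Tr}Y_i\le3N/2$, induction shows that $\operatorname{Tr}\sigma_i\le2N$. Hence
$$\operatorname{Tr}\sigma_{i+1}\le a_i+2\sqrt\gamma N. \tag{9}$$
Also $\mathbb E(W_iG)=(\sigma_i+\gamma)^{1/2}T_i$, and so
$$p(W_i,G)\ge\operatorname{Tr}\sigma_iT_i^2\ge2a_i-\operatorname{Tr}\sigma_i. \tag{10}$$

Now let $W$ be optimal, and put $Z=\mathbb E(WG)$ and $\sigma=Z^\dagger Z$. Then $\operatorname{Tr}\sigma=p_{\rm opt}(G)$, $\sigma\le\sigma_0$ and $\operatorname{Tr}\sigma^{1/2}\le\|G\|_1\le N$. For $Q=(T_i+\gamma)^{-1}$, invariance and the Cauchy–Schwarz inequality give
$$(\operatorname{Tr}\sigma Q)^2=\big|\operatorname{Tr}\big[(WY_i^{1/2})(Y_i^{-1/2}GQZ^\dagger)\big]\big|^2\le\operatorname{Tr}Y_i\cdot\operatorname{Tr}[\sigma QT_iQ]\le\operatorname{Tr}Y_i\cdot\operatorname{Tr}\sigma Q .$$
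Thus $\operatorname{Tr}\sigma Q\le\operatorname{Tr}Y_i$. As $\log y\ge1-1/y$,
$$\operatorname{Tr}\sigma\log(T_i+\gamma)\ge p_{\rm opt}(G)-\operatorname{Tr}Y_i. \tag{11}$$

Consider the potential $f_i=\operatorname{Tr}\sigma\log(\sigma_i+\gamma)-\operatorname{Tr}\sigma_i$. Using $\log(\sigma_{i+1}+\gamma)\ge\log(\sigma_{i+1}+\gamma^2)$ and (8)–(11),
$$f_{i+1}-f_i\ge p_{\rm opt}(G)-\operatorname{Tr}Y_i-\operatorname{Tr}\sigma_{i+1}+\operatorname{Tr}\sigma_i\ge p_{\rm opt}(G)-p(W_i,G)-4\sqrt\gamma N. \tag{12}$$

Let $f_*=\operatorname{Tr}\sigma\log(\sigma+\gamma)$. Operator monotonicity gives $f_0\ge f_*-\|G\|_2^2$. The function $\sigma'\mapsto\operatorname{Tr}\sigma\log(\sigma'+\gamma)$ is concave, with gradient $\sigma(\sigma+\gamma)^{-1}\le1$ at $\sigma$. Hence
$$f_k\le f_*-\operatorname{Tr}\sigma^2(\sigma+\gamma)^{-1}\le f_*-\operatorname{Tr}\sigma+\sqrt\gamma\operatorname{Tr}\sigma^{1/2}.$$
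So $f_k-f_0\le e_{\rm opt}(G)+\sqrt\gamma N$, and summing (12) completes the proof. ∎

### 3.6 The decoder

*Proof of Theorem 1.* Take $k=\lceil3/\varepsilon\rceil$ and $\gamma=\delta^2e^{-8w}$. The decoder has three steps.

1. Append $\Phi$ and apply $V^\dagger$.
2. Measure with Kraus operators $\varphi_j(H)$.
3. Choose $i\in\{0,\dots,k-1\}$ uniformly, apply the $W_i$ of Lemma 5 for $G_j=e^{-(j+1)w}K_j$, and output $R$.

*Error.* The operator $G_j$ is a contraction. Its rank is at most the number $N_j$ of eigenvalues of $H$ in $((j-1)w,(j+1)w)$. Each eigenvalue lies in at most two such intervals. After rescaling, the additive losses in Lemma 5 therefore total
$$5\sqrt\gamma\sum_je^{2(j+1)w}N_j\le10\sqrt\gamma\,e^{4w}\operatorname{Tr}e^{2H}=O(\delta).$$
By Lemma 1, $\sum_j\|K_j\|_2^2=\|K'\|_2^2=1+O(\delta)$ and $p_{\rm opt}(K')=p_{\rm opt}(K)+O(\delta)$. Lemmas 5 and 4 now bound the error by
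$$\Big(1+\frac1k\Big)\sum_je_{\rm opt}(K_j)+O(\delta)\le\Big(1+\frac1k\Big)^2e_{\rm opt}(K)+O(\delta)\le(1+\varepsilon)e_{\rm opt}(K)+O(\delta).$$

*Cost of the first two steps.* Lemma 3 applies with $e^b=n^{O(\log D)}\delta^{-O(1)}$ and $L=\operatorname{poly}(n,\log(D/\delta))$. It supplies the first step.

For the second, use phase estimation on $e^{iH/L}$ to find the eigenvalue of $H$ to within $\xi$, except with probability $\xi^2$. From the estimate $\tilde h$ prepare $\sum_j\varphi_j(\tilde h)|j\rangle$, and then undo the estimation. This has error $O(\xi)$, and $j$ takes only $O(L)$ values.

A *block-encoding* of $X$ with normalization $\alpha$ is a unitary in which $X/\alpha$ is the block selected by ancillas in $|0\rangle$. The function $\varphi_j(h)e^{h-(j+1)w}$ takes values in $[0,1]$ and is $O(1)$-Lipschitz. The same use of phase estimation, composed with $J$, thus block-encodes a matrix within $O(\xi)$ of $G_j$. All these circuits have $n^{O(\log D)}\operatorname{poly}(1/\delta,1/\xi)$ gates.

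*Cost of the third step.* We use the following facts from [25, Lemmas 52 and 53, Theorems 30 and 56, Corollary 66].

(a) Products and linear combinations of block-encoded matrices can be block-encoded, with normalizations multiplying and adding respectively. In particular, $\mathbb E$ costs one call and $O(n\log D)$ gates.

(b) Let $f(x_0+x)=\sum_lc_lx^l$ be real, with $\sum_l|c_l|(\rho+\kappa)^l\le M$, where $0<\kappa\le\rho$, $M\geq1$ and $|x_0|+\rho+\kappa\le\alpha$. For $\xi\le1/(2M)$ there is a real polynomial $P$ of degree $m=O((\alpha/\kappa)\log(M/\xi))$ which is within $\xi$ of $f$ on $[x_0-\rho,x_0+\rho]$ and bounded by $2M$ on $[-\alpha,\alpha]$. If a Hermitian $X$ is encoded with normalization $\alpha$, then $O(m)$ calls encode $P(X)$ with normalization $4M$.

(c) If $X$ is encoded with normalization $\alpha\geq 2$ and $\|X\|\le1-\delta$, then $O((\alpha/\delta)\log(\alpha/\delta))$ calls encode a matrix within $\delta$ of $X$ with normalization one.

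Lemma 5 requires $x^{\pm1/2}$ and $\log x$ on $[\gamma,3+\gamma^{-1/2}]$, and $e^x$ on $[2\log\gamma,\log3]$. Fact (b) applies to each with $\kappa=\gamma/2$ and $M=\operatorname{poly}(1/\gamma)$. It resets the normalization, so all normalizations remain $\operatorname{poly}(1/\gamma)$. All degrees are at most $m=\operatorname{poly}(1/\gamma)\log(1/\xi)$.

Each round multiplies the number of calls by $m^{O(1)}$, and it multiplies errors by at most $m^{O(1)}$ as well. For the latter, note that the arguments of the polynomials remain exactly Hermitian. By its recurrence, the $l$th Chebyshev polynomial is $l^2$-Lipschitz on Hermitian contractions, so $P$ is $O(Mm^3)$-Lipschitz.

We thus encode $W_i$ to within $m^{O(k)}\xi$ using $m^{O(k)}$ calls. Taking $\xi=(\gamma/k)^{Ck}$ for a large constant $C$ makes this error at most $\gamma$. Multiply by $1-2\delta$ and apply (c). Running the resulting unitary is a decoder whose isometry contains a block within $O(\delta)$ of $W_i$. Its success probability on $K_j$ is at least $p(W_i,K_j)-O(\delta)\|K_j\|_2^2$.

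The total number of gates is
$$n^{O(\log D)}(k/\gamma)^{O(k)}=n^{O(\log D)}\,2^{O(k^{3/2})}\,\delta^{-O(k)}.$$
Decreasing $\delta$ by a constant factor completes the proof. ∎

For fixed $D$, two choices of parameters keep the size polynomial in $n$. If $e_{\rm opt}$ is at least inverse polynomial, the additive term can be absorbed, giving a factor $1+\varepsilon$ for any fixed $\varepsilon$. With no assumption on $e_{\rm opt}$, taking $\varepsilon=\delta=(\log n)^{-2/3}$ for large $n$ gives error $e_{\rm opt}+O((\log n)^{-2/3})$.

## 4. Applications to particular channels

### 4.1 Linear codes for the pure state channel

On the pure state channel, the balanced hierarchy leads to a much smaller circuit. Its node operations are those of BPQM [2,4,5]. The saving comes from applying them once for the whole word, rather than once for each decoded bit.

**Theorem 2.** *Let the bits of a binary linear code $C$ occupy distinct vertices of an $n$-vertex tree of maximum degree three. Suppose $\sum_{c\in C}|c\rangle$ has Schmidt rank at most $D$ across every edge. For equiprobable codewords sent through binary-input pure state channels, and $0<\delta\le1/4$, there is a decoder of size $n\operatorname{poly}(D,\log(n/\delta))$ and depth $\operatorname{poly}(D,\log(n/\delta))$ whose block error, and error on each bit, are within $\delta$ of optimal.*

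The hypothesis holds with $D=2$ for cycle-free Tanner graphs and with $D=S$ for trellises with $S$ states. In both cases $n$ is of the order of the code length.

*Proof.* Write the channel outputs as $\sum_z(-1)^{xz}\sqrt{P_i(z)}|z\rangle$. At a total cost of $O(\delta)$, assume $P_i(z)\ge(\delta/n)^2$. With $P=\prod_iP_i$, codeword $c$ produces $\sum_z(-1)^{c\cdot z}\sqrt{P(z)}|z\rangle$.

For a cluster $v$, let $C_v$ consist of the codewords supported in $v$, and let $C^v$ consist of the restrictions of all codewords to $v$. The index of $C_v$ in $C^v$ is the Schmidt rank of $\sum_c|c\rangle$ across the boundary of $v$, so it is at most $D^4$.

At a single site choose $S_v$ with $C^v=C_v\oplus S_v$, and put $N_v=C_v$. At other clusters we have
$$C_{v'}\oplus C_{v''}\subseteq C_v\subseteq C^v\subseteq C^{v'}\oplus C^{v''}.$$
We can therefore split $S_{v'}\oplus S_{v''}=N_v\oplus S_v\oplus M_v$ so that
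$$C_v=C_{v'}\oplus C_{v''}\oplus N_v,\qquad C^v=C_v\oplus S_v .$$
Fix bases of the summands, each of which has dimension $O(\log D)$.

The *class* $y$ of a string $z$ on $v$ is the functional $c\mapsto c\cdot z$ on $C^v$. Record it by its values $h_v$ on the basis of $C_v$ and $s_v$ on the basis of $S_v$. Let $P_v(y)$ be its probability. We construct inductively a circuit which acts as
$$\sum_{z\in y}\sqrt{P(z)/P_v(y)}\,|z\rangle\ \longmapsto\ |h_v\rangle|s_v\rangle|0\rangle .$$

At a single site this needs at most one rotation. Otherwise, apply the circuits of the children. Use CNOT gates to convert $(s_{v'},s_{v''})$ into the values $(g,s_v,t)$ on $N_v,S_v,M_v$, so that $h_v=(h_{v'},h_{v''},g)$. The class $y$ is a disjoint union of pairs of classes $(y',y'')$ indexed by $t$. The last register is thus in the state
$$\sum_t\sqrt{P_{v'}(y')P_{v''}(y'')/P_v(y)}\,|t\rangle,$$
which we rotate to $|0\rangle$.

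This rotation is determined by $g$, $s_v$ and the tables $P_{v'}(h_{v'},\cdot)$ and $P_{v''}(h_{v''},\cdot)$, each with at most $D^4$ entries. Given $g$, the sum-product rule computes the table for $v$ from these two. Compute all tables reversibly in ancillas. They depend only on the $h$ registers, which are never altered once formed, so they can be erased exactly at the end.

The entries are at least $(\delta/n)^{2n}$ and are obtained without subtraction. Floating-point numbers of $O(\log(nD/\delta))$ bits therefore give every rotation to error $\delta/n$. Clusters at the same level are processed in parallel, which gives the stated size and depth.

At the root $S_v=0$ and $C=\bigoplus_vN_v$. If $u$ lists the coordinates of $c$ in this basis, the ideal circuit has produced
$$|\psi_u\rangle=\sum_h(-1)^{u\cdot h}\sqrt{P(h)}|h\rangle .$$
Measure every qubit in the Hadamard basis. This is the square-root measurement [26], and it succeeds with probability $\lambda^2/|C|$, where $\lambda=\sum_h\sqrt{P(h)}$. No measurement does better, since $|\psi_u\rangle\langle\psi_u|\le\lambda\sum_h\sqrt{P(h)}|h\rangle\langle h|$ for every $u$.

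Each nonconstant code bit equals $u\cdot h_0$ for some $h_0\ne0$. The difference of its two conditional states is proportional to $\sum_h\sqrt{P(h)P(h+h_0)}\,|h\rangle\langle h+h_0|$. The sign of this operator is the shift by $h_0$, whose value on outcome $\hat u$ is $(-1)^{\hat u\cdot h_0}$. The same measurement is thus optimal for every bit.

Finally, one pass from the root converts $\hat u$ to a codeword. At each cluster, add the measured element of $N_v$ to the element of $S_v$ received from the parent, and send the components in $S_{v'}$ and $S_{v''}$ to the children. Rescaling $\delta$ completes the proof. ∎

### 4.2 Quantum codes for amplitude damping

Consider a fixed $[[m,1]]$ code concatenated with itself any number of times. Encoding half of a Bell pair gives a tree network with qubit bonds. Splitting each encoder into nodes of degree three gives Schmidt ranks at most $2^{m+1}$. A quantum convolutional encoder with bounded frames and memory similarly gives a path of bounded width.

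The amplitude damping channel acts by an isometry from each code qubit to $B_iE_i$, which leaves these Schmidt ranks unchanged. Theorem 1 therefore applies. For each fixed $\varepsilon$, it gives a recovery circuit of size polynomial in the code length and $1/\delta$ with entanglement fidelity $F_e$ satisfying
$$1-F_e\le(1+\varepsilon)(1-F_e^{\rm opt})+\delta .$$
Here $F_e^{\rm opt}$ is the maximum over all recovery channels [10], including those which do not begin with a syndrome measurement. The code need not be a stabilizer code, and any other independent qubit noise may replace amplitude damping.

## 5. Discussion

We have shown that, at bounded width, polynomial-size circuits approach the optimal block error of tree codes on general channels. Several limitations remain. The cost in Theorem 1 is exponential in a power of $1/\varepsilon$, because the iterations are nested. Is there a decoder of size $\operatorname{poly}(n,1/\varepsilon,1/\delta)$? The additive term also means that exponentially small error probabilities are not reproduced at polynomial cost.

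It would be equally interesting to replace $n^{O(\log D)}$ by $\operatorname{poly}(n,D)$, or to reach the nearly linear size of Theorem 2 for mixed outputs. Classical belief propagation stores each message and reuses it, whereas our general decoder calls its subroutines repeatedly. We do not know whether this repetition is necessary.

Finally, Lemmas 4 and 5 make no use of the tree. For which codes with loops can one find a dominating operator with an efficient polar decomposition?
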